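\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\dW}{\operatorname{d}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\eps}{\varepsilon}

\title[Tight inapproximability of superpixel merging]
{Tight inapproximability of superpixel merging with squared 2-Wasserstein distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well the regularized energy of the superpixel model of Huang,
Alpers, Chen and Lei can be approximated on gray-level images with equally
sized superpixels. Those authors proved that exact minimization is
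$\NP$-hard for two final regions, using histograms with exponentially large
counts. We show, for every number $n$ of final regions and every $\eps>0$, that
it is $\NP$-hard to distinguish optimal energy $0$ from optimal energy above
$1/2-\eps$. This holds for explicitly given black-and-white images with
monochromatic superpixels. The constant $1/2$ is best possible: with $m$
superpixels, a linear-time algorithm always attains energy at most
$1/2+1/(2(m-n))$. For superpixels of arbitrary sizes, the hardness gap tends to
the trivial upper bound $1$ as $n$ grows. Exact minimization remains $\NP$-hard
for congruent square superpixels and, with binary-encoded counts, at
treewidth two.
\end{abstract}

\maketitle

\section{Introduction}

Region merging is a classical approach to image segmentation. The image is
divided into small connected pieces, called superpixels, and adjacent pieces
are joined until a prescribed number of regions is left. The merges are usually
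chosen greedily. When the merge criterion comes from a global energy, it is
natural to ask how close any efficient method can come to the minimum of that
energy.

Huang, Alpers, Chen and Lei~\cite{HACL} introduced such an energy in their
superpixel (SP) model, which compares regions by the squared $2$-Wasserstein
distance between their histograms. They proved that deciding whether the minimum
is zero is $\NP$-complete for two final regions, two-bin histograms of equal
mass, and region-adjacency graphs of treewidth at most three.

That theorem leaves two questions open. First, its reduction starts from
\textsc{Subset Sum} and stores exponentially large numbers in the histograms.
These are not the pixel counts of an image of polynomial size, so the theorem
is compatible with an exact algorithm that is polynomial in the number of
pixels. In fact, such an algorithm exists at bounded treewidth
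(Proposition~\ref{prop:dp}). Second, the theorem excludes multiplicative
guarantees, but it allows any constant additive error. Additive error is the
natural measure here, since for gray values in $[0,1]$ the optimal energy also
lies in $[0,1]$.

We settle both questions by a reduction in which the difficulty comes from the
spatial arrangement of the superpixels. Our contributions are as follows.
\begin{itemize}
\item For every number $n\geq1$ of final regions, we prove that it is $\NP$-hard
to distinguish optimal energy $0$ from optimal energy above $1/2-\eps$ on
black-and-white images with equally sized, monochromatic superpixels
(Theorem~\ref{thm:main}). For $n=1$, it is $\NP$-hard to distinguish the smallest
possible optimum from the largest possible one.

\item We give a matching linear-time algorithm for gray-level images with
equally sized superpixels and any number of bins (Theorem~\ref{thm:alg}). The
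threshold for additive approximation is therefore exactly $1/2$, for every $n$
(Corollary~\ref{cor:threshold}).

\item For superpixels of arbitrary sizes, we obtain the gap
$(n-1)/(n+1)-\eps$ (Theorem~\ref{thm:unequal}). Hence no additive error below the
trivial bound $1$ can be guaranteed for all $n$, unless $\mathsf P=\NP$.

\item We show that exact minimization is $\NP$-hard for black-and-white images
divided into congruent squares (Theorem~\ref{thm:squares}). We also lower the
treewidth in the theorem of~\cite{HACL} from three to the optimal value two
(Proposition~\ref{prop:tw}).
\end{itemize}

Section~\ref{sec:notation} fixes the notation and recalls the SP model, and
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:hardness}
states the hardness results, Section~\ref{sec:algorithms} presents the
algorithms, and Section~\ref{sec:conclusion} lists what remains open. All proofs
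are collected in the appendices.

\section{Notation and mathematical background}\label{sec:notation}

An image is a rectangular array of pixels with gray values in $[0,1]$. It is
\emph{black-and-white} if only the values $0$ (black) and $1$ (white) occur. Two
pixels are adjacent if they share a side. A partition of the image into $m$
connected superpixels has a connected region-adjacency graph $G=(V,E)$ with
$|V|=m$. We identify a region with the set of its superpixels. A set of vertices
is \emph{connected} if it induces a connected subgraph. Paths have no repeated
vertices, and a \emph{grid} is the adjacency graph of a full rectangle of pixels.

\subsection{Histograms and optimal transport}
Let $c_1,\dots,c_k\in[0,1]$ be rational bin centers, and let
$C_i\in\mathbb Z_{\geq0}^k$ be the nonzero count vector of superpixel $i$. The
histogram $v_R$ of a region $R$ is the vector $\sum_{i\in R}C_i$, normalized to a
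probability measure on the bin centers. The squared $2$-Wasserstein distance
$\dW^2(A,B)$ is the minimum of $\int(x-y)^2\,\mathrm d\pi(x,y)$ over all couplings
$\pi$ of $v_A$ and $v_B$. For black-and-white images we use the two bins $0$ and
$1$. If $p(R)$ denotes the mass of $v_R$ at $1$, that is, the fraction of white
pixels in $R$, then
\begin{equation}\label{eq:twobin}
\dW^2(A,B)=|p(A)-p(B)|.
\end{equation}

Unless we speak of \emph{binary-encoded counts}, an instance lists all pixels
together with their values and superpixels, and $C_i$ counts the pixels of
superpixel $i$.

\subsection{The SP model}
Every superpixel starts with heterogeneity $h=0$. Merging two adjacent regions
$A$ and $B$ costs $\dW^2(A,B)-h_A-h_B$ and creates a region of heterogeneity
$\dW^2(A,B)$. The \emph{energy} of a merge sequence is its total cost, and
$\OPT_n$ is the least energy of a sequence that ends with $n$ regions.

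The costs telescope, so the energy equals the sum of the final heterogeneities
\cite[Lemma~A.2]{HACL}. Thus only the last merge in each final region matters. A
\emph{split} of a connected set $R$ is a partition $(A,B)$ of $R$ into two
nonempty connected sets. Put $\eta(R)=0$ if $|R|=1$, and otherwise let $\eta(R)$ be
the minimum of $\dW^2(A,B)$ over all splits of $R$. Any split can serve as a last
merge, since its two sides can be built along spanning trees. Therefore
\begin{equation}\label{eq:opt}
\OPT_n=\min\Bigl\{\sum_{j=1}^n\eta(R_j):\ R_1,\dots,R_n
\text{ are nonempty, connected and partition }V\Bigr\}.
\end{equation}
Deleting a leaf from a spanning tree $n-1$ times leaves $n-1$ singletons and one
further connected region. Hence energy at most $1$ is always easy to attain.

We say that it is $\NP$-hard to distinguish two alternatives if some
polynomial-time map sends satisfiable \textsc{3-Sat} formulas to instances of the
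first kind and unsatisfiable formulas to instances of the second kind.

\section{Related work}\label{sec:related}

\subsection{Complexity of the SP model}
To our knowledge, the only earlier hardness result for the model is
\cite[Theorem~A.3]{HACL}. It states that deciding $\OPT_2=0$ is $\NP$-complete for
binary-encoded two-bin counts of equal total mass, on graphs of treewidth at most
three that are realizable by equally sized superpixels. Its proof isolates one
superpixel by giving it a very large weight. We reuse that device in
Appendix~\ref{app:exact}.

\subsection{Connected partitions}
Dyer and Frieze~\cite{DF} studied the complexity of partitioning a graph into
connected parts of equal size. Wallisch et al.~\cite{WBHK} recently proved
$\NP$-hardness for two parts in planar graphs, simulating vertex weights by pendant
vertices. We use pendant vertices for the same purpose. Soltan, Yannakakis and
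Zussman~\cite{SYZ} observed that it is $\NP$-hard to decide whether a graph with
vertex weights $\pm1$ has a split into two parts of weight zero. In our terms,
this is the exact problem for $n=1$ on arbitrary graphs.

In the problem \textsc{2-Disjoint Connected Subgraphs}, each of two disjoint
connected sets must contain prescribed terminals. It is $\NP$-complete when one
terminal set has two elements (van 't Hof, Paulusma and Woeginger~\cite{HPW}), on
planar graphs (Gray et al.~\cite{GKLS}), and on grids (Demaine et al.~\cite{DLRU}).
Our gap requires the first and the last restriction at the same time, in a
quantitative form, which we prove in Lemma~\ref{lem:grid}. As in~\cite{DLRU}, the
obstruction to connectivity is a diagonal contact between pixels.

\subsection{Noncrossing paths}
Kratochv\'{\i}l, Lubiw and Ne\v{s}et\v{r}il~\cite{KLN} proved that it is
$\NP$-complete to decide whether a graph drawn in the plane has a noncrossing path
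between two given vertices. Knauer et al.~\cite{KSSW} showed that the least number
of crossings on such a path is hard to approximate. Lemma~\ref{lem:wiring} is a
lattice version of these results. We claim no novelty for it, and include a proof
of the form that we need.

\section{Hardness of global SP optimization}\label{sec:hardness}

\subsection{Equally sized superpixels}
Our main result keeps the two bins and the equal masses of~\cite{HACL}.

\begin{theorem}\label{thm:main}
Let $n\geq1$ and $0<\eps<1/2$. It is $\NP$-hard to distinguish
\[
\OPT_n=0\qquad\text{from}\qquad\OPT_n>\tfrac12-\eps
\]
for black-and-white images partitioned into connected, monochromatic superpixels
of equal size. For $n=1$, the second alternative can be replaced by
\[
\OPT_1=\frac12+\frac1{2(m-1)}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:gap}, uses a grid with pendant vertices. One
superpixel is surrounded by so many black and white pendant vertices that its side
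of a split always has a white fraction close to $1/2$. The other side is nearly
monochromatic unless it joins two terminals of the grid within a prescribed set
of vertices. Doing so without cutting the rest of the grid into too many pieces
amounts to satisfying a given formula.

Some superpixels in this construction enclose others, so $G$ has cut vertices.
For $n=1$, cut vertices are unavoidable. Indeed, every $2$-connected graph with
weights in $[-1,1]$ of sum zero has a split in which both sides have at least $m/4$
vertices and weight in $[-1,1]$ \cite[Corollary~3]{SYZ}. Applied to the weights
$p(\{i\})-p(V)$, this gives $\OPT_1\leq8/m$.

\subsection{Superpixels of arbitrary sizes}
When the sizes may differ, the gaps of several instances can be added.

\begin{theorem}\label{thm:unequal}
Let $n\geq2$ and $0<\eps<1/3$. For black-and-white images partitioned into
connected superpixels, it is $\NP$-hard to distinguish
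\[
\OPT_n=0\qquad\text{from}\qquad\OPT_n\geq\frac{n-1}{n+1}-\eps.
\]
\end{theorem}

This is also proved in Appendix~\ref{app:gap}.

\subsection{Square superpixels and small treewidth}
Exact minimization remains hard for the simplest superpixel shape.

\begin{theorem}\label{thm:squares}
For every fixed $n\geq1$, deciding $\OPT_n=0$ is $\NP$-complete for
black-and-white images partitioned into a regular array of congruent squares.
\end{theorem}

The hard instances above have unbounded treewidth. For binary-encoded counts, a
small change to the reduction in~\cite{HACL} gives the following.

\begin{proposition}\label{prop:tw}
For every fixed $n\geq1$, deciding $\OPT_n=0$ is $\NP$-complete for binary-encoded
two-bin counts of equal total mass, even if $G$ has treewidth two and is the
region-adjacency graph of a partition of a rectangle into connected superpixels of
equal size.
\end{proposition}

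Both statements are proved in Appendix~\ref{app:exact}.

\section{Algorithms for the SP model}\label{sec:algorithms}

The results of this section show that the constant in Theorem~\ref{thm:main} and
the treewidth in Proposition~\ref{prop:tw} are optimal. Their proofs are in
Appendix~\ref{app:alg}.

\subsection{A spanning-tree algorithm}
For each superpixel $i$ and each set $R\subseteq V$, put
\[
\xi_i=\int(2x-1)\,\mathrm dv_{\{i\}}(x)\in[-1,1],\qquad
\xi(R)=\sum_{i\in R}\xi_i.
\]

\begin{algorithm}[h]
\caption{Spanning-tree merging}\label{alg:tree}
\begin{algorithmic}[1]
\Require Graph $G$, histograms of $m$ equally sized superpixels, number $n<m$.
\Ensure A merge sequence ending with $n$ regions.
\State Compute a spanning tree $T$ of $G$.
\State Repeat $n-1$ times: delete a leaf of $T$ and keep it as a final region.
\State Find an edge $e$ of $T$ for which the components $A,B$ of $T-e$ maximize
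$\xi(A)\xi(B)$.
\State Build $A$ and $B$ by merging along the edges of $T-e$, then merge $A$ with $B$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For gray-level images with equally sized superpixels and $1\leq n<m$,
Algorithm~\ref{alg:tree} uses $O(|E|+mk)$ arithmetic operations and returns a merge
sequence of energy at most
\[
\frac12+\frac1{2(m-n)}.
\]
\end{theorem}

An algorithm has \emph{additive error} $\alpha$ if it always returns a merge
sequence of energy at most $\OPT_n+\alpha$.

\begin{corollary}\label{cor:threshold}
Consider gray-level images with equally sized superpixels, let $\alpha\geq0$ be a
constant, and assume $\mathsf P\neq\NP$. If $n$ is part of the input, additive error
$\alpha$ is attainable in polynomial time if and only if $\alpha>1/2$. For each fixed
$n$, it is attainable if $\alpha>1/2$ and unattainable if $\alpha<1/2$.
\end{corollary}

\subsection{Bounded treewidth}
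The next statement follows from standard dynamic programming; cf.~\cite{ALS}.

\begin{proposition}\label{prop:dp}
Fix $n$, $k$ and $\tau$. On graphs of treewidth at most $\tau$, the value $\OPT_n$ can
be computed in time polynomial in the input length and in $N=\sum_i\|C_i\|_1$. On
trees, it can be computed in polynomial time even for binary-encoded counts.
\end{proposition}

For an explicitly given image, $N$ is the number of pixels. Thus, unless
$\mathsf P=\NP$, the large counts in \cite[Theorem~A.3]{HACL} are necessary, and so is
the unbounded treewidth in Theorems~\ref{thm:main}--\ref{thm:squares}.

\section{Conclusion}\label{sec:conclusion}

Global minimization of the SP energy is hard on explicitly given images, and
remains hard when a large additive error is allowed. For equally sized superpixels
and gray values in $[0,1]$, the threshold is $1/2$ for every number of regions, and a
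single spanning tree suffices to approach it. For arbitrary sizes and unrestricted
$n$, the threshold is $1$. Better guarantees therefore require further assumptions,
such as the histogram separation used in~\cite{HACL}.

For arbitrary sizes and fixed $n$, our results only place the threshold between
$\max\{1/2,(n-1)/(n+1)\}$ and $1$. We have also treated the superpixel partition as
part of the input, as in~\cite{HACL}. The complexity for the partitions produced by a
specific method, such as Power-SLIC, remains open.

\appendix

\section{Nonseparating paths in grids}\label{app:grid}

A \emph{wiring} is a finite, not necessarily induced, subgraph $H$ of the square
lattice $\mathbb Z^2$ with two distinguished vertices $s,t$ of degree one, where $t$
is the unique rightmost vertex. Vertices of degree four are \emph{crossings}. A path
\emph{turns} at a crossing if it uses two perpendicular edges there.

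\begin{lemma}[cf.~\cite{KLN,KSSW}]\label{lem:wiring}
From a \textsc{3-Sat} formula $\varphi$ and $n\geq1$, one can construct a wiring in
time polynomial in $|\varphi|$ and $n$ with the following properties. If $\varphi$ is
satisfiable, some $s$--$t$ path turns at no crossing. Otherwise, every $s$--$t$ path
turns at $n$ or more crossings.
\end{lemma}

\begin{proof}
Let $\varphi$ have variables $x_1,\dots,x_a$ and clauses $K_1,\dots,K_b$. Adding an
unused variable and repeating a clause if necessary, assume that $a\geq2$ and that
$b$ is odd. Divide a rectangle into square boxes $(i,j)$, with columns $i=1,\dots,a$
and rows $j=1,\dots,b$.

\emph{States and conflicts.}
A \emph{state} of box $(i,j)$ is a pair $(\beta,\gamma)\in\{0,1\}^2$. Here $\beta$ is
the value of $x_i$, and $\gamma=1$ asserts that one of $x_1,\dots,x_i$ satisfies
$K_j$. The state is \emph{justified} if $\gamma=0$ or if setting $x_i=\beta$ satisfies
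$K_j$. In column $1$ we permit only justified states, in column $a$ only states with
$\gamma=1$, and elsewhere all states. States of $(i,j)$ and $(i,j+1)$ \emph{conflict}
if their values of $\beta$ differ. States of $(i-1,j)$ and $(i,j)$ conflict if the
first has $\gamma=0$ and the second is not justified.

A satisfying assignment gives a conflict-free choice of permitted states according
to their meaning. Conversely, in a conflict-free choice, $\beta$ is constant in each
column and defines an assignment. In each row, the leftmost state with $\gamma=1$
exists and is justified, so this assignment satisfies every clause.

\emph{The drawing.}
Order the boxes row by row, alternately from left to right and from right to left.
The midpoint of the side shared by two consecutive boxes is the exit of the first
and the entry of the second. The first entry $s$ and the last exit $t$ are the
midpoints of the left side of the first box and the right side of the last box.

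Inside each box, draw two disjoint trees of maximum degree at most three. One has
the entry as a leaf, the other has the exit as a leaf, and both have one further leaf
for each permitted state. Join the two leaves of each state by a simple arc in the
interior of the box that otherwise avoids the trees. Arcs of the same box may cross
each other.

On each side shared by two boxes, reserve a small square for every pair of states
of these boxes. The squares are disjoint from each other and from the curves drawn
so far. If two permitted states conflict, push a thin finger from each of their
arcs into the reserved square, and let the two fingers overlap there so that the
arcs cross twice. Up to that square, a finger stays in its own box and avoids the
trees and the other reserved squares. An arc and the two trees cut the box into two
parts, both bordering the arc. The fingers of one arc can therefore be chosen
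disjoint, so that the arc remains simple. Now arcs of different boxes cross if and
only if their states conflict.

Use fixed positions for the reserved squares and a fixed picture inside them. The
drawing of a box then depends only on its entry and exit sides, its permitted
states and their conflicts, so there are finitely many cases, independently of
$\varphi$. For each case, fix a drawing by axis-parallel segments with rational
endpoints in which distinct curves meet only at common ends or cross transversally.
After scaling by a constant, the whole drawing is a wiring $H_0$ of size $O(ab)$,
whose vertices of degree four are exactly the points where two arcs cross.

\emph{Correctness.}
The arcs of a conflict-free choice of states are disjoint. Together with paths in
the trees, they form an $s$--$t$ path that turns at no crossing. Conversely, an
$s$--$t$ path that turns at no crossing follows each arc it enters to its end. Hence
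it contains a whole arc of every box. It repeats no vertex, so these arcs do not
cross, and their states are conflict-free.

Finally, place $n$ translates of $H_0$ from left to right, identifying the vertex $t$
of each with the vertex $s$ of the next. A path from the first $s$ to the last $t$ is
a concatenation of $s$--$t$ paths of all $n$ copies, which proves the lemma.
\end{proof}

Next we replace each crossing by a pattern in which every turn encloses some
vertices.

\begin{lemma}\label{lem:grid}
From $\varphi$ and $n$, one can construct in time polynomial in $|\varphi|$ and $n$ a
grid $\Gamma$ with at least $n$ columns, a set $U$ of vertices not on its boundary,
distinct vertices $s,t\in U$, and an integer $L$ with $2\leq L\leq|U|$, such that:
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, there is a path $P\subseteq U$ with exactly $L$
vertices, including $s$ and $t$, such that $\Gamma-(P\cup Z)$ is connected for every
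subset $Z$ of the bottom row.
\item[(b)] If $\varphi$ is unsatisfiable, then $\Gamma-A$ has at least $n+1$ components
for every connected set $A\subseteq U$ that contains $s$ and $t$.
\end{enumerate}
\end{lemma}

\begin{figure}[htb]
\centering
\begin{minipage}{0.4\linewidth}
\small
\begin{verbatim}
. . . . . . . N . . . . . . .
. . . . . . . N N . . . . . .
. . . . . . . . N . . . . . .
. . . . N N N N N . . . . . .
. . . . N o o o o E E E . . .
. . . . N N N N o E . E . . .
. W W W . . . N o E . E . . .
W W . W . W W + E E . E . E E
. . . W . W . S . . . E E E .
. . . W . W . S S S S . . . .
. . . W W W . . . . S . . . .
. . . . . . S S S S S . . . .
. . . . . . S . . . . . . . .
. . . . . . S S . . . . . . .
. . . . . . . S . . . . . . .
\end{verbatim}
\end{minipage}
\caption{The tile of a crossing. The center (+) and the four arms (E, N, W, S)
belong to $U$. The points marked o form the pocket $\Pi$ enclosed by the east and
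north arms.}\label{fig:tile}
\end{figure}

\begin{proof}
Let $H$ be the wiring of Lemma~\ref{lem:wiring}. To each vertex $z$ of $H$ assign the
tile $15z+\{-7,\dots,7\}^2$. We put into $U$ the center of this tile and one
\emph{arm} for each edge of $H$ at $z$. In the following, coordinates are relative to
the center.

If $z$ is not a crossing, the arm in the unit direction $e$ is $\{e,2e,\dots,7e\}$. If
$z$ is a crossing, the east arm consists of the lattice points on the polygonal line
\[
(1,0),\ (2,0),\ (2,3),\ (4,3),\ (4,-1),\ (6,-1),\ (6,0),\ (7,0),
\]
and the other arms are its rotations by multiples of $90^\circ$; see
Fig.~\ref{fig:tile}. In both cases each arm is an induced path, distinct arms of a
tile are disjoint and nonadjacent, and an arm meets the border of its tile only in
the midpoint of a side. The points chosen so far therefore induce a subdivision of
$H$.

Let $L$ be the number of these points, and denote the centers of the tiles of $s$ and
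$t$ again by $s$ and $t$. Add to $U$ a \emph{tail}, consisting of the $L$ lattice points
directly to the right of $t$. Let $\Gamma$ be the bounding rectangle of the tiles and
the tail, enlarged by two layers on every side.

(a) Call a lattice path $y_1,y_2,\dots$ \emph{thin} if $\|y_i-y_j\|_\infty\geq2$
whenever $|i-j|\geq3$. Take an $s$--$t$ path of $H$ that turns at no crossing. The
corresponding path in $U$ has at most $L$ vertices. Extend it along the tail to a path
$P=(y_1,\dots,y_L)$.

We check that $P$ is thin. In an ordinary tile it is straight or has one right
angle. In a crossing tile it uses two opposite arms, say the east and west arms.
Each of them forms a thin path with the center, as Fig.~\ref{fig:tile} shows, and
their first coordinates are at least $1$ and at most $-1$, respectively. Points of $P$
in different tiles have $\ell_\infty$-distance one only if they are midpoints of facing
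sides, and then they are consecutive on $P$. The tail continues the last arm in a
straight line, away from all other tiles.

The graph $\Gamma-Z$ is connected. Delete $y_1,\dots,y_L$ from it in this order. The
eight points around $y_j$ induce a cycle in $\Gamma-Z$. By thinness, at most $y_{j-1}$
and $y_{j-2}$ have been deleted from this cycle when we come to $y_j$. These two points
are adjacent, so the rest of the cycle is connected. It contains all remaining
neighbors of $y_j$. Hence deleting $y_j$ preserves connectivity.

(b) In a crossing tile, the \emph{pocket}
\[
\Pi=\{(1,1),(1,2),(1,3),(0,3),(-1,3),(-2,3)\}
\]
is connected and disjoint from $U$, and each of its outside neighbors lies on the east
or the north arm. By rotation, any two perpendicular arms enclose such a pocket.

The set $A$ contains an $s$--$t$ path. The corresponding path of $H$ turns at $n$ or
more crossings, and at each of them $A$ contains two whole perpendicular arms. Thus $n$
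distinct pockets are components of $\Gamma-A$. The boundary of $\Gamma$ lies in a
further component.
\end{proof}

\section{Realization by equally sized superpixels}\label{app:image}

Let $\Gamma$ be a grid with positive integer vertex weights $w$. We write $\Gamma_w$ for
the graph obtained by attaching $w(x)-1$ new pendant vertices to each vertex $x$. The
\emph{cluster} of $x$ consists of $x$ and these pendant vertices.

\begin{lemma}\label{lem:image}
Let $m=\sum_xw(x)$. In time polynomial in $m$, one can partition a rectangle of $O(m^4)$
pixels into $m$ connected superpixels of equal size with region-adjacency graph
$\Gamma_w$.
\end{lemma}

\begin{proof}
Let $\Gamma$ have $b$ columns, and let $w_{ij}$ be the weight in row $i$ and column $j$.
Put
\[
D=2m,\quad X=D+b,\quad S=(D-1)DX,\quad W_i=\sum_jw_{ij},\quad
\ell_{ij}=(D-1)(w_{ij}X-W_i).
\]
Since $w_{ij}\leq W_i\leq m$, we have
\begin{equation}\label{eq:height}
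\ell_{ij}-(w_{ij}-1)DX=DX-w_{ij}X-(D-1)W_i\geq m(b+1)\geq w_{ij}.
\end{equation}

Let \emph{band} $(i,j)$ consist of $\ell_{ij}$ identical rows of $X$ pixels. Each row
carries the labels $(i,1),\dots,(i,b)$ from left to right, with $(i,j)$ repeated $D+1$
times and every other label used once. Stack the bands in the order
\[
(1,1),\dots,(1,b),\ (2,b),\dots,(2,1),\ (3,1),\dots
\]
Where bands $(i,j)$ and $(i,j+1)$ meet, facing pixels have the same label, except in
columns $j+1,\dots,j+D$, where label $(i,j)$ faces label $(i,j+1)$. In particular, every
label continues from one band into the other. Where bands $(i,j)$ and $(i+1,j)$ meet,
each label $(i,j')$ faces exactly the label $(i+1,j')$. Hence the pixels with a common
label form a connected \emph{cell}, and the cells have adjacency graph $\Gamma$. Cell
$(i,j)$ has size
\[
\sum_{j'=1}^b\ell_{ij'}+D\ell_{ij}=(D-1)DW_i+D(D-1)(w_{ij}X-W_i)=w_{ij}S.
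\]

Within band $(i,j)$, this cell is a rectangle of width $D+1$ and height $\ell_{ij}$. Cut
out of it $w_{ij}-1$ rectangular holes of width $D-1$ and height $DX$, one above the
other. By~\eqref{eq:height}, we can keep the border of the rectangle and one row between
consecutive holes. Each hole has $S$ pixels and is surrounded by a ring of retained
pixels. Thus the rest of the cell is connected, has $S$ pixels, and is the only neighbor
of each of its holes. The holes and the remainders of the cells are the required
superpixels, and together they have $mS=O(m^4)$ pixels.
\end{proof}

\section{Additive inapproximability}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eps$ is rational. Apply Lemma~\ref{lem:grid} to $\varphi$ and $n$.
Let $g=|V(\Gamma)|$, so that $g\geq n$ and $g\geq L$, and put
$q=\lceil4g/\eps\rceil\geq8g$. Fix a corner $r$ of $\Gamma$, and let
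$F=V(\Gamma)\setminus(U\cup\{r\})$. Define
\[
w(s)=q^4+L-2,\qquad w(t)=q^4,\qquad
w(x)=\begin{cases}1,&x\in U\setminus\{s,t\},\\ q^6,&x\in F.\end{cases}
\]
Color the cluster of $s$ black, and color the clusters of all vertices other than $r$ and
$s$ white. The clusters colored so far have at most $gq^6\leq q^7/8$ vertices in total.
Choose $w(r)$ and the colors in the cluster of $r$ so that $G=\Gamma_w$ has exactly $q^7$
black and $q^7+n-1$ white vertices. Then $r$ has at least $n$ white pendant vertices.

By Lemma~\ref{lem:image}, we obtain in polynomial time a black-and-white image with
equally sized, monochromatic superpixels that realizes this colored graph. Thus $p(R)$ is
the fraction of white vertices in $R$.

\emph{Satisfiable case.}
Keep $n-1$ white pendant vertices of $r$ as singleton regions. Let $P$ be the path of
Lemma~\ref{lem:grid}(a), let $A$ be the union of the clusters of its vertices, and let $B$
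consist of all remaining vertices. The sets $A$, $B$ and $A\cup B$ are connected. There are
$q^4+L-2$ vertices of each color in $A$, and $q^7$ of each color in $A\cup B$. Hence
$p(A)=p(B)=1/2$, and $\OPT_n=0$ by~\eqref{eq:twobin} and~\eqref{eq:opt}.

\emph{Unsatisfiable case.}
Let $R_1,\dots,R_n$ be any partition as in~\eqref{eq:opt}, with $r\in R_1$. A pendant vertex
that is not in the region of its neighbor is a region by itself. Since $r$ has at least $n$
pendant vertices, $R_1\neq\{r\}$. Let $(A,B)$ be any split of $R_1$, with $r\in B$. We claim
that one of the following holds:
\begin{enumerate}
\item[(i)] $A$ is monochromatic;
\item[(ii)] $A$ has between $1$ and $g$ white vertices and at least $q^4-n+1$ black vertices;
\item[(iii)] $A$ has between $1$ and $2q^4$ black vertices and at least $q^6-n+1$ white
vertices.
\end{enumerate}

Suppose that (i) fails. Then $A$ is not a single pendant vertex. Hence
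$A_0=A\cap V(\Gamma)$ is nonempty and connected, and $A$ lies in the union of the clusters
of the vertices of $A_0$. As $r\notin A_0$, all black vertices of $A$ lie in the cluster of
$s$, and so $s\in A_0$. For each $x\in A_0$, the set $A$ misses at most $n-1$ vertices of
the cluster of $x$, because each missing vertex is one of the regions $R_2,\dots,R_n$. If
$A_0$ meets $F$, this gives (iii).

Otherwise $A_0\subseteq U$. The $n$ sets $B,R_2,\dots,R_n$ meet $\Gamma$ in connected or
empty sets, whose union is $V(\Gamma)\setminus A_0$. So $\Gamma-A_0$ has at most $n$
components, and Lemma~\ref{lem:grid}(b) implies $t\notin A_0$. The white vertices of $A$
then lie in $U$, which gives (ii) and proves the claim.

In all three cases,
\[
\min\{p(A),1-p(A)\}\leq\max\{2g/q^4,\,4/q^2\}\leq1/q.
\]
Each of $A,R_2,\dots,R_n$ contains at most one vertex of the cluster of $r$. Thus $B$ misses
at most $gq^6+n$ vertices of $G$. It follows that $|B|\geq q^7$, and that the numbers of
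black and white vertices in $B$ differ by at most $gq^6+2n\leq2gq^6$. Hence
$|p(B)-1/2|\leq g/q$, and
\[
\dW^2(A,B)\geq\frac12-\frac{g+1}{q}>\frac12-\eps.
\]
The partition and the split were arbitrary, so $\OPT_n>1/2-\eps$.

\emph{The exact value for $n=1$.}
Here $m=2q^7$, $p(V)=1/2$ and $B=V\setminus A$. Let $\sigma=|A|$, and let $\nu$ be the number
of vertices of the less frequent color in $A$. Then
\[
\dW^2(A,B)=\frac{m}{m-\sigma}\Bigl|p(A)-\frac12\Bigr|
=\frac{m}{2(m-\sigma)}\Bigl(1-\frac{2\nu}{\sigma}\Bigr).
\]
This is at least $m/(2(m-1))$ if and only if $\sigma(\sigma-1)\geq2\nu(m-1)$. In case (i),
$\nu=0$. In case (ii), $\sigma\geq q^4+1$, so
$\sigma(\sigma-1)\geq q^8\geq4gq^7\geq2\nu m$. In case (iii), $\sigma\geq q^6+1$, so
$\sigma(\sigma-1)\geq q^{12}\geq8q^{11}\geq2\nu m$. Equality holds when $A$ is a single
pendant vertex. Therefore $\OPT_1=m/(2(m-1))=1/2+1/(2(m-1))$.
\end{proof}

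\begin{proof}[Proof of Theorem~\ref{thm:unequal}]
Again let $\eps$ be rational. Put $\delta=2/(n+1)$ and $\theta=\eps/3$. Let $J$ be an instance
from Theorem~\ref{thm:main} for one final region, so that $\OPT_1(J)=0$ or $\OPT_1(J)>1/2$.
Let $N_0$ be its number of pixels.

\emph{Construction.}
Replace every pixel of $J$ by a $\lambda\times\lambda$ block, where $\lambda$ is a multiple of
$n+1$. A white pixel becomes a white block. A black pixel becomes a block with
$\delta\lambda^2$ black pixels, the others being white. This changes the white fraction $p$ of
every region to $1-\delta+\delta p$, and so multiplies all values of $\eta$ by $\delta$.

Place $n-1$ copies of the enlarged instance side by side, separated and surrounded by a frame
one pixel wide. The frame is a single superpixel $f$. Its size $\Phi$ satisfies
$\lambda\leq\Phi=O(n\lambda N_0)$, so we can choose $\lambda=O(nN_0/\theta)$ with
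$1/\theta\leq\Phi\leq\theta\lambda^2$. Color one pixel of $f$ white and the others black.

Let $Y$ be the height of the resulting rectangle. Append on its right a rectangle of height $Y$
and width $Q\Phi$. Here $Q\geq n$ is the least integer for which the appended rectangle covers
at least a fraction $1-\theta$ of the whole image. Color exactly $QY$ of its pixels white,
including those in positions $2,4,\dots,2n$ of its second row, and color the others black. These
$n$ pixels are superpixels by themselves. The rest of the appended rectangle is one superpixel
$r$. Thus $r$ is adjacent exactly to $f$ and to $n$ white pendant vertices.

The black pixels of $r$ make up at least a fraction $(1-\theta)^2$ of the image. Hence
$p(B)\leq2\theta$ for every region $B$ that contains $r$.

\emph{Correctness.}
If $\OPT_1(J)=0$, take the $n-1$ copies as regions, each with $\eta=0$. Split the last region
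into $\{f\}$ and the appended rectangle. Both have white fraction $1/\Phi$, so $\OPT_n=0$.

Now let $\OPT_1(J)>1/2$, and consider any partition as in~\eqref{eq:opt}. The region of $r$ is
not a singleton, since $r$ has $n$ pendant vertices. Let $(A,B)$ be an optimal split of this
region, with $r\in B$.

If $A=\{f\}$, then $B$ meets none of the copies. The remaining $n-1$ regions cover the $n-1$
mutually nonadjacent copies, so each copy is one region. The energy then exceeds
$(n-1)\delta/2=1-\delta$.

Otherwise, $A$ is a single white pixel, or it consists of one or more superpixels of the copies
and possibly $f$. Each such superpixel has at least $\lambda^2\geq\Phi/\theta$ pixels. In both
cases $p(A)\geq(1-\delta)/(1+\theta)\geq1-\delta-\theta$, so
$\dW^2(A,B)\geq1-\delta-3\theta$. Since $1-\delta=(n-1)/(n+1)$, the theorem follows.
\end{proof}

\section{Exact minimization on restricted instances}\label{app:exact}

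Both problems in this appendix belong to $\NP$, because a partition with splits can be checked
and evaluated by~\eqref{eq:twobin} in polynomial time. The following lemma iterates the isolation
argument in the proof of \cite[Theorem~A.3]{HACL}. We write $\omega(A)=\sum_{i\in A}\omega_i$.

\begin{lemma}\label{lem:isolate}
Let $Z=\{z_1,\dots,z_{n-1}\}\subseteq V$ be such that $V\setminus Z$ is connected. Give the
vertices of $V\setminus Z$ integer weights $\omega_i$ with sum zero and largest absolute value
$M\geq1$, and put $\omega_{z_j}=(2m)^jM$. Suppose that the two-bin counts have equal total mass
and that $p(\{i\})=1/2+\rho\,\omega_i$ for all $i$ and some $\rho>0$. Then $\OPT_n=0$ if and only
if $V\setminus Z$ has a split $(A,B)$ with $\omega(A)=\omega(B)=0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:twobin}, $\dW^2(A,B)=0$ if and only if $A$ and $B$ have the same average weight.

Let $(A,B)$ be a split of a region that meets $Z$. Let $z_j$ be the vertex of $Z$ with the largest
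index in this region, say $z_j\in A$. All other weights in the region have absolute value at most
$M'=(2m)^{j-1}M$. The average weight of $B$ is therefore at most $M'$, while that of $A$ is at
least $(2m-|A|+1)M'/|A|>M'$. So the region has $\eta>0$.

Consequently, $\OPT_n=0$ if and only if the partition into the singletons $\{z_j\}$ and
$V\setminus Z$ has energy zero. As $\omega(V\setminus Z)=0$, the two sides of a split of
$V\setminus Z$ have the same average weight exactly when both have weight zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:squares}]
Take $G=\Gamma$ from Lemma~\ref{lem:grid}, so that $m=|V(\Gamma)|\geq L$. Let $Z$ consist of $n-1$
vertices of the bottom row, and let $r$ be a top corner. Put
\[
\omega_s=-(m+L-2),\qquad\omega_t=m,\qquad
\omega_x=\begin{cases}1,&x\in U\setminus\{s,t\},\\ 2m,&x\notin U\cup Z\cup\{r\}.\end{cases}
\]
Choose $\omega_r$ so that $\omega(V\setminus Z)=0$, and weight $Z$ as in Lemma~\ref{lem:isolate}.
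Then $W=\max_i|\omega_i|\leq2m^2(2m)^{n-1}$ is polynomially bounded for fixed $n$. Represent vertex
$i$ by a $2W\times2W$ square with $2W^2+\omega_i$ white pixels, the others being black. The
hypotheses of Lemma~\ref{lem:isolate} now hold.

If $\varphi$ is satisfiable, the path $P$ of Lemma~\ref{lem:grid}(a) has weight zero, and
$V\setminus(P\cup Z)$ is connected. So $\OPT_n=0$.

Conversely, let $(A,B)$ be a split of $V\setminus Z$ with $\omega(A)=0$ and $r\in B$. Apart from
$r$, only $s$ has nonpositive weight, so $s\in A$. Since $2m>m+L-2$, we have $A\subseteq U$. The
vertices of weight one have total weight less than $m$, so $t\in A$. The graph $\Gamma-A$ consists
of the connected set $B$ and $n-1$ further vertices, and hence has at most $n$ components. By
Lemma~\ref{lem:grid}(b), $\varphi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tw}]
As in~\cite{HACL}, we reduce from \textsc{Subset Sum}~\cite{GJ}, with positive integers
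$b_1,\dots,b_\ell$ and a target $0<T<\sum_ib_i$.

Take a rectangle with $n+2$ rows and $2\ell$ columns. Its first $n$ rows are assigned to
superpixels $z_{n-1},\dots,z_1,u$, and its last row to a superpixel $u'$. In the remaining row,
pixel $2i$ is a superpixel $i$ for $i=1,\dots,\ell$, and the other pixels belong to $u$. The graph
$G$ is the union of the triangles $\{u,u',i\}$ and the path $u,z_1,\dots,z_{n-1}$, so it has
treewidth two.

To equalize the sizes, give the pixels positive integer weights with sum $2\ell(n+2)$ over each
superpixel. Apply Lemma~\ref{lem:image} to the pixel grid, and unite the clusters that come from
the same superpixel. This yields connected superpixels of equal size with the same graph $G$.

Put $\omega_i=b_i$, $\omega_u=-T$ and $\omega_{u'}=T-\sum_ib_i$, and weight the $z_j$ as in
Lemma~\ref{lem:isolate}. Let $C_x=(W-\omega_x,W+\omega_x)$, where $W=\max_x|\omega_x|$. In a split
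of $\{u,u',1,\dots,\ell\}$ into parts of weight zero, each part contains one of the two negative
vertices. The items on the side of $u$ then sum to $T$. Conversely, every set of items with sum $T$
gives such a split. Lemma~\ref{lem:isolate} completes the proof.
\end{proof}

\section{Analysis of the algorithms}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The numbers $\xi_i$ take $O(mk)$ operations. The spanning tree, all subtree sums and the merge
sequence take $O(|E|+m)$ operations.

For $x,y\in[0,1]$ we have
\[
(x-y)^2\leq x+y-2xy=\tfrac12-\tfrac12(2x-1)(2y-1).
\]
Integrate this against the product coupling of $v_A$ and $v_B$. Since the superpixels have equal
size, the energy of the output is
\[
\dW^2(A,B)\leq\frac12-\frac{\xi(A)\xi(B)}{2|A||B|}.
\]
Here $|A|+|B|=m-n+1$, so $|A||B|\geq m-n$. It remains to show that some edge of the pruned tree $T$
satisfies $\xi(A)\xi(B)\geq-1$.

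Replacing $\xi$ by $-\xi$ does not change these products, so assume $\xi(V(T))\geq0$. We may also
assume that every edge has a negative product. Orient each edge toward its side of positive sum. An
oriented tree has a sink $x$, and all components of $T-x$ then have negative sum. Let $A$ be one of
them, and let $B=V(T)\setminus A$. The set $B$ consists of $x$ and the other components, so
$0<\xi(B)\leq\xi_x\leq1$. Moreover, $\xi(A)=\xi(V(T))-\xi(B)\geq-1$. Hence $\xi(A)\xi(B)\geq-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Let $\alpha>1/2$. If $m-n\geq1/(2\alpha-1)$, Algorithm~\ref{alg:tree} attains energy at most
$\alpha$. Otherwise $m-n$ is bounded by a constant, and we evaluate all of the at most $|E|^{m-n}$
merge sequences.

An algorithm with additive error $\alpha$ returns energy at most $\alpha$ whenever $\OPT_n=0$. If
$\alpha<1/2$, it therefore distinguishes the alternatives of Theorem~\ref{thm:main} for every
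$\eps<1/2-\alpha$. If $\alpha=1/2$, it does so for $n=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
By~\eqref{eq:opt}, a solution is a partition of $V$ into sets $A_1,B_1,\dots,A_n,B_n$ such that, for
each $j$, either $(A_j,B_j)$ is a split of a connected set, or $|A_j|=1$ and $B_j=\emptyset$.

Compute a rooted tree decomposition of width at most $\tau$~\cite{Bod}, with at most two children per
node. For a node, consider the subgraph induced by the vertices in the bags at or below it, and any
distribution of these vertices among the $2n$ sets. The \emph{signature} of the distribution records,
for each of the $3n$ sets $A_j$, $B_j$ and $A_j\cup B_j$:
\begin{itemize}
\item its cardinality, its count vector and its number of components;
\item its intersection with the bag, partitioned according to components.
\end{itemize}
For fixed $n,k,\tau$, the number of signatures is polynomial in $N$.

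The subgraphs of the children overlap only in the bag of their parent, and every further vertex or edge
of the parent's subgraph lies within that bag. Hence a distribution of the bag and compatible signatures
of the children determine the signature at the parent: we add the counts, counting shared vertices once,
and join components through the bag. All attainable signatures can thus be computed from the leaves
upward. A signature at the root determines whether the distribution is a solution, and if so, its energy.

If $G$ is a tree, a solution is determined by the $n-1$ edges between the regions and one edge inside each
region that is not a singleton. These $O(m^{2n-1})$ possibilities can be enumerated.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALS} S. Arnborg, J. Lagergren and D. Seese, Easy problems for tree-decomposable graphs,
\emph{J. Algorithms}, \textbf{12} (1991), 308--340.

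\bibitem{Bod} H. L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small
treewidth, \emph{SIAM J. Comput.}, \textbf{25} (1996), 1305--1317.

\bibitem{DLRU} E. D. Demaine, J. Lynch, M. Rudoy and Y. Uno, Yin-Yang puzzles are NP-complete,
arXiv:2106.15585 (2021).

\bibitem{DF} M. E. Dyer and A. M. Frieze, On the complexity of partitioning graphs into connected
subgraphs, \emph{Discrete Appl. Math.}, \textbf{10} (1985), 139--153.

\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}, W. H. Freeman, 1979.

\bibitem{GKLS} C. Gray, F. Kammer, M. L\"offler and R. I. Silveira, Removing local extrema from
imprecise terrains, \emph{Comput. Geom.}, \textbf{45} (2012), 334--349.

\bibitem{HPW} P. van 't Hof, D. Paulusma and G. J. Woeginger, Partitioning graphs into connected parts,
\emph{Theoret. Comput. Sci.}, \textbf{410} (2009), 4834--4843.

\bibitem{HACL} J. Huang, A. Alpers, K. Chen and N. Lei, Superpixel-based image segmentation using
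squared 2-Wasserstein distances, arXiv:2601.17071 (2026).

\bibitem{KSSW} C. Knauer, \'E. Schramm, A. Spillner and A. Wolff, Configurations with few crossings in
topological graphs, \emph{Comput. Geom.}, \textbf{37} (2007), 104--114.

\bibitem{KLN} J. Kratochv\'{\i}l, A. Lubiw and J. Ne\v{s}et\v{r}il, Noncrossing subgraphs in topological
layouts, \emph{SIAM J. Discrete Math.}, \textbf{4} (1991), 223--244.

\bibitem{SYZ} S. Soltan, M. Yannakakis and G. Zussman, Doubly balanced connected graph partitioning,
arXiv:1607.06509 (2016).

\bibitem{WBHK} C. Wallisch, A. Benigni, C. Hartmann and L. Kellerhals, Approximability of electrical
distribution network reconfiguration for general graphs, arXiv:2607.07600 (2026).

\end{thebibliography}

\end{document}
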